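# The Effective Number of Objectives in Neural Bandits with Random Scalarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective bandits often serve different users by drawing a random scalarization in each round. Existing regret bounds for neural reward models grow polynomially or exponentially with the number of objectives $m$, and it has been unclear how much of this growth is necessary. We answer this question for every monotone Lipschitz scalarization and every preference distribution, subject to a nondegeneracy condition for the lower bound. A covering linear program assigns to them an *effective number of objectives* $\kappa\le m$. With $K$ arms, a shared trunk of log-cardinality $D_0$, and $m$ heads of log-cardinality $D_1$ each, the minimax regret over long horizons is
$$\sqrt{KT\,(D_0+\kappa D_1)}$$
up to a factor of order $\sqrt{\log(em/\kappa)}$. For the standard scalarizations the bounds match up to constants. The same law holds, up to logarithms, for finite-width networks, with no neural tangent kernel assumption. Random linear scalarization always has $\kappa=1$, whereas adversarial linear preferences have $\kappa=m$. For Chebyshev scalarization, the preference distribution alone can make $\kappa$ bounded, a fractional power of $m$, or equal to $m$.

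## 1 Introduction

In a multi-objective multi-armed bandit (MOMAB), each decision returns a vector of rewards, and users disagree about how its coordinates should be traded off [Drugan and Nowe, 2013]. Random scalarization describes the users by a distribution over preferences. One preference is drawn per round, and the learner competes with the best arm for that preference [Paria *et al.*, 2020].

Cheng *et al.* [2025] combined this idea with neural reward models. They train one very wide network per objective and obtain regret $\widetilde O(m\tilde d\sqrt T)$ with upper confidence bounds, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK). Their Thompson sampling bound is exponential in $m$, and they remark that repeated sampling reduces this dependence to $\sqrt m$. They name the need for $m$ separate networks as the limitation of their approach.

This leaves a basic question. *How many of the $m$ objectives does a learner have to pay for?* A bound that sees the scalarization only through its Lipschitz constant cannot tell. The average and the minimum of $m$ numbers are both 1-Lipschitz in the maximum norm, yet we show that their minimax regrets differ by a factor $\sqrt m$. Such a bound also cannot detect any benefit from randomizing the preference.

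Our contributions are as follows.

- **A minimax characterization.** We define a number $\kappa$ from the scalarization and the preference distribution alone, and prove that it governs the minimax regret (Theorem 1). Shared parameters are paid for once, and the $m$ heads cost as much as $\kappa$ heads.
- **An algorithm.** MOPool explores jointly on behalf of all preferences. When nothing is shared between objectives, it needs only one ordinary regression oracle per objective and one concave program per round.
- **Finite-width networks.** With $P_0$ shared parameters and $P_1$ parameters per head, the regret is $\widetilde O(\sqrt{KT(P_0+\kappa P_1)})$. This is tight already for ReLU networks with one hidden layer. If the heads are linear, $m$ enters only through $\log m$, for every scalarization.
- **The price of standard scalarizations.** We determine $\kappa$ in the cases of Table 2. In particular, there is a random Chebyshev scalarization that reaches every Pareto optimal arm and whose regret does not depend on $m$.

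| Paper | Objectives | Model | Upper bound | Matching lower bound in $m$ |
|---|---|---|---|---|
| [Foster and Rakhlin, 2020] | Single | Class $\mathcal F$ | $O(\sqrt{KT\log\lvert\mathcal F\rvert})$ | – |
| The same, with one oracle per objective | Multiple | Trunk and heads | $O(\sqrt{KTm(D_0+D_1)})$ | No |
| [Cheng *et al.*, 2025] | Multiple | NTK | $\widetilde O(m\tilde d\sqrt T)$ or $\widetilde O(\tilde d\sqrt{mT})$ | No |
| **This work** | Multiple | Trunk and heads | $\widetilde O(\sqrt{KT(D_0+\kappa D_1)})$ | Yes |
| **This work** | Multiple | Finite-width networks | $\widetilde O(\sqrt{KT(P_0+\kappa P_1)})$ | Yes |

Table 1: **Comparison of regret guarantees.** Our lower bounds hold separately for each scalarization and each preference distribution.

## 2 Related Work

### 2.1 Neural Bandits

Zhou *et al.* [2020] and Zhang *et al.* [2021] analyze single-objective neural bandits in the NTK regime. Foster and Rakhlin [2020] instead reduce contextual bandits to online regression, which permits arbitrary function classes. Deb *et al.* [2024] apply that reduction to networks.

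Our exploration rule builds on the log-barrier form of the reduction [Foster *et al.*, 2020]. We place the barrier on the arm probabilities averaged over preferences. Averaged probabilities are also the key to cross-learning bandits [Balseiro *et al.*, 2019; Schneider and Zimmert, 2023], where they serve as importance weights.

Vovk [2006] aggregates vector predictions in the Euclidean norm. We need other norms, with no dependence on the dimension. For this we use a second-order exponential update in the style of Wintenberger [2017].

For lower bounds, Agarwal *et al.* [2012] divide a function class among independent subproblems. Chase *et al.* [2025], building on Ito [2024], obtain the sharp logarithm for bandits with expert advice. They use a safe arm, paired arms, and advice that changes only when its pair is pulled. We borrow both devices. The packing of objectives and the treatment of random nonlinear preferences are specific to our problem.

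### 2.2 Multi-Objective Bandits

Paria *et al.* [2020] and Zhang and Golovin [2020] study random scalarization with Gaussian processes. Cheng *et al.* [2025] is the closest work to ours.

The cost of many objectives has recently been examined in other models. Guan and Xu [2026] compare stochastic MOMABs with single-objective bandits, and Xue *et al.* [2026] do so for best-arm identification. Wang [2026] finds a cost logarithmic in $m$ for tabular reinforcement learning with known rewards and linear scalarization. Wegel *et al.* [2025] study sample complexity in semi-supervised multi-objective learning. We know of no earlier characterization of regret as a function of the scalarization and its distribution.

The program defining $\kappa$ is a real-valued analogue of fractional block sensitivity in Boolean complexity [Tal, 2013; Gilmer *et al.*, 2016].

## 3 Problem Setting

**Model:** There are $K$ arms, $m$ objectives and $T$ rounds. Let $\mathcal P$ be a known family of preference distributions. In round $t$, an adversary who has seen the past announces a context $x_t$ and a distribution $p_t\in\mathcal P$. A preference $\lambda_t\sim p_t$ is then drawn and revealed, and the learner pulls an arm $a_t$.

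Random scalarization is the case $\mathcal P=\{p\}$. Adversarial preferences are the case in which $\mathcal P$ contains all point masses.

**Rewards:** The learner observes $r_t=h(x_t,a_t)+\xi_t$, where $h=(h^1,\dots,h^m)$ takes values in $[0,1]^m$. Conditionally on everything that precedes it, the noise satisfies $\mathbb E\,e^{s\xi_t^i}\le e^{s^2/2}$ for all $s$ and $i$. Its coordinates may be dependent.

**Performance Metric:** Each preference $\lambda$ has a scalarization $\mathcal S_\lambda:[0,1]^m\to\mathbb R$, measurable in $\lambda$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_a\mathcal S_{\lambda_t}(h(x_t,a))-\mathcal S_{\lambda_t}(h(x_t,a_t))\Big].$$
We scalarize mean rewards, following Drugan and Nowe [2013]. These are also the values that the algorithms of Cheng *et al.* estimate. Their displayed regret scalarizes the noisy reward, which agrees with ours when $\mathcal S_\lambda$ is linear.

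**Assumption 1.** *Each $\mathcal S_\lambda$ is nondecreasing in every coordinate and 1-Lipschitz for $\|\cdot\|_\infty$.*

This is assumed throughout. The next condition is needed only for lower bounds.

**Assumption 2.** *There is $\alpha\in(0,1]$ such that $\mathcal S_\lambda(u+c\mathbf 1)-\mathcal S_\lambda(u)\ge\alpha c$ for every $\lambda$, whenever $c\ge0$ and both points lie in $[0,1]^m$.*

**Reward Approximation:** A *model of size $(D_0,D_1)$* consists of a set $\Phi$ of trunks with $\log|\Phi|\le D_0$, and classes $\mathcal F^i_\phi$ of $[0,1]$-valued functions with $\log|\mathcal F_\phi^i|\le D_1$. The learner knows the model. For some unknown $\phi^*$, we have $h^i\in\mathcal F^i_{\phi^*}$ for all $i$. Separate models for the $m$ objectives correspond to $D_0=0$.

Let $\mathcal R_T^*(D_0,D_1)$ be the supremum, over models of this size, of the minimax regret.

**Effective Number of Objectives:** For a bounded function $X$ of $\lambda\sim p$, define
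$$\|X\|_{*,p}=\sup_{F:\,p(F)>0}\frac{\mathbb E_p[\,|X|\,\mathbb 1_F]}{\sqrt{p(F)}}.$$
This is the usual norm on weak $L^2$. It satisfies $\mathbb E_p|X|\le\|X\|_{*,p}\le(\mathbb E_pX^2)^{1/2}$ and
$$\|X\|_{*,p}^2=\sup_{b>0}\,4b\,\mathbb E_p(|X|-b)_+.\tag{1}$$
To verify (1), write $\mathbb E_p(|X|-b)_+=\sup_F\{\mathbb E_p[|X|\mathbb 1_F]-b\,p(F)\}$ and optimize over $b$ first.

For a block $A\subseteq[m]$ with indicator vector $\mathbf 1_A$, put
$$X_{u,\epsilon,A}(\lambda)=\frac{\mathcal S_\lambda(u+\epsilon\mathbf 1_A)-\mathcal S_\lambda(u)}{\epsilon}\in[0,1].$$

**Definition 1.** *The influence of $A$ is $\iota(A)=\sup\|X_{u,\epsilon,A}\|_{*,p}^2$. The supremum is over $p\in\mathcal P$, $\epsilon>0$, and $u$ with $u,\,u+\epsilon\mathbf 1_A\in[0,1]^m$. The effective number of objectives is*
$$\kappa=\min\Big\{\sum_{i=1}^m\nu_i\ :\ \nu\ge0,\ \ \sum_{i\in A}\nu_i\ge\iota(A)\ \text{ for all }A\subseteq[m]\Big\}.\tag{2}$$

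By duality, $\kappa$ is the largest total influence of a fractional packing of blocks. Roughly, it counts the disjoint groups of objectives that can each be made decisive. Always $\kappa\le m$, and Assumption 2 gives $\kappa\ge\iota([m])\ge\alpha^2$. We exclude the trivial case $\kappa=0$.

The algorithm uses a closely related quantity.

**Definition 2.** *A vector $\nu\ge0$ is dominating if, for all $u,v\in[0,1]^m$ and $p\in\mathcal P$,*
$$\|\mathcal S_\cdot(u)-\mathcal S_\cdot(v)\|^2_{*,p}\le\|u-v\|_\nu^2:=\sum_i\nu_i(u_i-v_i)^2.$$
*Let $\bar\kappa$ be the least value of $\sum_i\nu_i$ over dominating vectors.*

The vector $\mathbf 1$ is dominating, so $\bar\kappa\le m$. We can now state the main result.

**Theorem 1.**

1. *$\kappa\le\bar\kappa\le\kappa\big(2+\tfrac12\log(m/\kappa)\big)$.*
2. *For all $K,T,D_0,D_1$,*
$$\mathcal R_T^*(D_0,D_1)\le23\sqrt{KT(1+D_0+\bar\kappa D_1)}.$$
3. *Let Assumption 2 hold, $K\ge3$, and $D_1\ge2\lceil\log_2(2m)\rceil\log K$. There are a universal $c>0$ and a constant $C_{\mathcal S}$, depending only on $(\mathcal S,\mathcal P)$, such that for $T\ge C_{\mathcal S}K(D_0+\kappa D_1)$,*
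$$\mathcal R_T^*(D_0,D_1)\ge c\,\alpha^2\sqrt{KT(D_0+\kappa D_1)}.$$

Neither concavity nor smoothness of $\mathcal S_\lambda$ is required. All proofs are in the Appendix.

## 4 Multi-objective Pooled Exploration (MOPool)

### 4.1 Learning Algorithm

Fix a dominating $\nu$. We measure prediction errors by
$$N(e)=\min_{e=e'+e''}\big(\|e'\|_\infty+\|e''\|_\nu\big)=\min_{s\ge0}\big(s+\|(|e|-s)_+\|_\nu\big).$$
This seminorm is nondecreasing in each $|e_i|$, and $N(e)\le\min\{\|e\|_\infty,\|e\|_\nu\}$. The first of these two bounds lets us pay for the trunk once. The second lets us pay for the heads $\sum_i\nu_i$ times.

**Aggregation.** Suppose that experts $j$ with weights $w_j$, initially 1, predict vectors $y_j\in[0,1]^m$. We predict their barycenter
$$\hat y\in\arg\min_{y\in[0,1]^m}\sum_jw_jN(y_j-y)^2.\tag{3}$$
Clipping to the cube cannot increase the objective, so $\hat y$ also minimizes it over $\mathbb R^m$. Put $d_j=N(y_j-\hat y)$. Optimality provides subgradients $z_j\in d_j\,\partial N(y_j-\hat y)$ with
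$$\sum_jw_jz_j=0,\qquad\langle z_j,y_j-\hat y\rangle=d_j^2,\qquad|\langle z_j,e\rangle|\le d_jN(e)\ \text{ for all }e.\tag{4}$$
After observing the reward $r$, we update
$$w_j\leftarrow w_j\exp\big(\tfrac13\langle z_j,r-\hat y\rangle-\tfrac16d_j^2\big).\tag{5}$$

**Exploration.** A pull made for one user reveals information that serves all users. We therefore choose distributions $\pi_1,\dots,\pi_n$ over the arms for a whole list of preferences $\lambda^{(1)},\dots,\lambda^{(n)}$. They maximize the concave function
$$\frac1n\sum_{j=1}^n\sum_a\pi_j(a)\,\mathcal S_{\lambda^{(j)}}(\hat y_t(a))+\frac1\gamma\sum_a\log\bar\pi(a),\qquad\bar\pi=\frac1n\sum_{j=1}^n\pi_j.\tag{6}$$

**Algorithm 1** MOPool

> **Input:** dominating $\nu$, rate $\gamma$, online vector predictors indexed by $\Phi$. Set $n=KT$.
>
> **For** $t=1,\dots,T$:
> 1. Observe $x_t,p_t$ and collect predictions $y_{t,\phi}(a)\in[0,1]^m$.
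> 2. For each arm, compute $\hat y_t(a)$ by (3).
> 3. Observe $\lambda_t$. Draw $n-1$ fresh preferences from $p_t$ and insert $\lambda_t$ at a uniformly random position $j_t$.
> 4. Solve (6) without reference to $j_t$, and pull $a_t\sim\pi_{j_t}$.
> 5. Observe $r_t$. Apply (5) at arm $a_t$ and update the predictors.

### 4.2 Theoretical Analysis

**Theorem 2.** *Suppose that some predictor $\phi\in\Phi$ satisfies*
$$\mathbb E\sum_{t=1}^TN\big(y_{t,\phi}(a_t)-h(x_t,a_t)\big)^2\le\mathcal E,$$
*where $\mathcal E>0$. Let $Q=24\log|\Phi|+10\mathcal E$ and $\gamma=\sqrt{8KT/Q}$. Then MOPool satisfies*
$$\mathcal R_T\le\sqrt{2KTQ}+\tfrac12\sqrt{KT}.$$
*In particular, if each coordinate of that predictor has expected cumulative squared error at most $D$, one may take $\mathcal E=D\sum_i\nu_i$.*

**Remark 1.** Standard inverse gap weighting would explore separately for the realized $\lambda_t$. Its analysis weights the error of arm $a$ by the probability of pulling $a$ given $\lambda_t$. That probability may concentrate on the preferences most sensitive to the error, and the benefit of averaging over $p_t$ is then lost. In (6), only the average probability $\bar\pi(a)$ is regularized.

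**Remark 2.** In the NTK setting of Cheng *et al.*, suppose that rewards and kernel norms are bounded by constants and that a bound on $\tilde d$ is known. Online kernel regression [Gammerman *et al.*, 2004] gives $D=\widetilde O(\tilde d)$. Theorem 2 then gives regret $\widetilde O(\sqrt{KT(1+\kappa\tilde d)})$. For fixed $K$, this improves the dependence on both $m$ and $\tilde d$ in their bound $\widetilde O(m\tilde d\sqrt T)$.

## 5 Finite-Width Neural Networks

### 5.1 Nonlinear Heads

Let $h^i=f^i(\cdot\,;\phi^*,\psi_i^*)$, with shared parameters $\phi^*\in[-B,B]^{P_0}$ and head parameters $\psi^*_i\in[-B,B]^{P_1}$, where $P_1\ge1$. Suppose that each $f^i$ is $\Gamma$-Lipschitz in its parameters for $\|\cdot\|_\infty$. Every ReLU network with bounded weights and inputs has this form.

**Theorem 3.** *For every such architecture, MOPool with suitable predictors achieves*
$$\mathcal R_T=O\Big(\sqrt{KT(1+P_0+\bar\kappa P_1)\log(2+B\Gamma T)}\Big).$$
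*Conversely, let Assumption 2 hold, $K\ge3$, $P_1\ge8\lceil\log_2(2m)\rceil$, and $T\ge C_{\mathcal S}K(P_0+\kappa P_1)$. There is a ReLU architecture with one hidden layer and a skip connection, with $B$ and $\Gamma$ polynomial in $K,T,P_0,P_1$, on which every learner has worst-case regret at least*
$$c\,\alpha^2\sqrt{KT(P_0+\kappa P_1)}.$$
*The contexts in this lower bound are fixed in advance.*

### 5.2 Linear Heads

A common design uses one nonlinear trunk followed by $m$ linear outputs. For this design the number of objectives hardly matters.

**Theorem 4.** *Let $h^i(x,a)=\langle\psi_i,g_{\phi^*}(x,a)\rangle$, where $\psi_i$ and all $g_\phi(x,a)$ lie in the unit ball of $\mathbb R^d$. Suppose that $\phi\in[-B,B]^{P_0}$ and $\|g_\phi(x,a)-g_{\phi'}(x,a)\|_2\le\Gamma\|\phi-\phi'\|_\infty$. For every $(\mathcal S,\mathcal P)$, including adversarial preferences, MOPool with suitable predictors achieves*
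$$\mathcal R_T=\widetilde O\Big(\sqrt{KT(P_0+d^2+d\log m)}\Big).$$
*The hidden logarithms involve only $B$, $\Gamma$ and $T$.*

## 6 Standard Scalarizations

For $z>0$, the normalized Chebyshev scalarization with ideal point $(1+z)\mathbf 1$ is
$$\mathcal S_\lambda(u)=-\max_i\frac{\lambda_i}{\|\lambda\|_\infty}(1+z-u_i).$$
Write $\rho=z/(1+z)$. We also consider the smooth Chebyshev scalarization of Lin *et al.* [2024] with equal weights.

**Theorem 5.** *In each row of Table 2, Assumptions 1 and 2 hold with the stated $\alpha$, and both $\kappa$ and $\bar\kappa$ lie in the stated range.*

| Scalarization | Preferences | Range of $\kappa,\bar\kappa$ | $\alpha$ |
|---|---|---|---|
| $\langle\lambda,u\rangle$ | Any one distribution on the simplex | $1$ | $1$ |
| $\langle\lambda,u\rangle$ | Adversarial on the simplex | $m$ | $1$ |
| Mean of the $s$ worst objectives | Fixed | $m/s$ | $1$ |
| $-\mu\log\sum_ie^{-u_i/\mu}$ | Fixed | $[\frac18,1]\cdot\min\{m,e^{1/\mu}\}$ | $1$ |
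| Chebyshev | Equal weights | $m$ | $1$ |
| Chebyshev | Uniform on the simplex | $[\rho^2/e,\,1]\cdot m^{1/(1+z)}$ | $\rho$ |
| Chebyshev | Reciprocals of uniform simplex weights | $[\rho^2,\,1/\rho]$ | $\rho$ |

Table 2: **Effective numbers of objectives.** For fixed $z$, Theorem 1 is tight up to constants in every row.

**Remark 3.** The first two rows show that randomizing linear preferences saves a factor $\sqrt m$ when $D_0=0$. This holds even if each user cares about a single, uniformly random objective.

**Remark 4.** Both random Chebyshev distributions reach the entire Pareto front, including its nonconvex parts. Indeed, a Pareto optimal mean vector $u$ beats every other mean vector at $\lambda_i\propto1/(1+z-u_i)$, and hence on an open set of weights. The two distributions emphasize different users and have very different prices. For $z=1$, the effective number is of order $\sqrt m$ for uniform weights and at most 2 for their reciprocals.

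## 7 Conclusions

We determined how the minimax regret of scalarized bandits depends on the number of objectives. The answer is the value $\kappa$ of a covering program, which multiplies only the complexity that the objectives do not share. Many objectives become affordable when the preference distribution spreads their influence evenly, or when their heads are linear.

**Limitation and future work.** For general scalarizations, a gap of order $\sqrt{\log(em/\kappa)}$ remains. The threshold $C_{\mathcal S}$ may depend on $m$, although it is an absolute constant for $\mathcal S(u)=\min_iu_i$. Our lower bound uses noise that is correlated within a block, so independent noise may permit lower regret in some cases. Finally, the predictors in Theorems 1, 3 and 4 enumerate a class or a parameter grid. Those guarantees are statistical, and efficient implementation requires an efficient regression oracle.

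## Appendix A: Proof of Theorem 1, Part 1

Taking $v=u+\epsilon\mathbf 1_A$ in Definition 2 shows that every dominating vector is feasible in (2). Hence $\kappa\le\bar\kappa$.

Conversely, add $\kappa/m$ to each coordinate of an optimal solution of (2), and call the result $\nu$. Then $\sum_i\nu_i=2\kappa$.

Fix $u,v,p$. Order the coordinates so that $e_i=|u_i-v_i|$ is nonincreasing, and set $e_{m+1}=0$. Let $V_0=0$ and $V_k=\min\{1,\sum_{i\le k}\nu_i\}$, so that $\iota([k])\le V_k$.

By monotonicity, $|\mathcal S_\lambda(u)-\mathcal S_\lambda(v)|\le\mathcal S_\lambda(u\vee v)-\mathcal S_\lambda(u\wedge v)$. We move from $u\wedge v$ to $u\vee v$ by the steps $(e_k-e_{k+1})\mathbf 1_{[k]}$, staying in the cube. The triangle inequality gives
$$\|\mathcal S_\cdot(u)-\mathcal S_\cdot(v)\|_{*,p}\le\sum_k(e_k-e_{k+1})\sqrt{V_k}=\sum_ke_k\big(\sqrt{V_k}-\sqrt{V_{k-1}}\big).$$
By Cauchy–Schwarz, the square of the right side is at most
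$$\|e\|_\nu^2\sum_k\frac{(\sqrt{V_k}-\sqrt{V_{k-1}})^2}{\nu_k}.$$
The first summand is at most 1. For $k\ge2$,
$$\big(\sqrt{V_k}-\sqrt{V_{k-1}}\big)^2=\Big(\int_{V_{k-1}}^{V_k}\frac{ds}{2\sqrt s}\Big)^2\le\frac{\nu_k}4\log\frac{V_k}{V_{k-1}}.$$
Since $V_1\ge\kappa/m$ and $V_m\le1$, the sum is at most $1+\frac14\log(m/\kappa)$. This multiple of $\nu$ is therefore dominating. ∎

## Appendix B: Upper Bounds

**Lemma 1.** *For $u,v\in[0,1]^m$ and $p\in\mathcal P$, we have $\|\mathcal S_\cdot(u)-\mathcal S_\cdot(v)\|_{*,p}\le N(u-v)$.*

*Proof.* Clip each coordinate of $v-u$ to $[-s,s]$, obtaining $e'$. The point $u+e'$ lies in the cube. Apply Assumption 1 between $u$ and $u+e'$, and domination between $u+e'$ and $v$. This gives the bound $s+\|(|u-v|-s)_+\|_\nu$. Minimize over $s$. ∎

**Lemma 2.** *Let $N\le\|\cdot\|_\infty$ be a seminorm that is nondecreasing in the absolute value of each coordinate. Run (3)–(5) with $J$ experts, under any rule for choosing arms. Write $h_t=h(x_t,a_t)$, and let $y_{t,j}$ and $\hat y_t$ be the predictions at the pulled arm. For each fixed $j$,*
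$$\mathbb E\sum_tN(\hat y_t-h_t)^2\le24\log J+10\,\mathbb E\sum_tN(y_{t,j}-h_t)^2.$$

*Proof.* Fix a round, drop its index, and condition on everything preceding its noise. By (4), $\|z_j\|_1\le d_j\le1$. Convexity of the exponential gives
$$\mathbb E\,e^{\langle z_j,\xi\rangle/3}\le e^{\|z_j\|_1^2/18}\le e^{d_j^2/18},$$
whatever the dependence between the coordinates of $\xi$.

Put $\mu_j=\langle z_j,h-\hat y\rangle$, so that $|\mu_j|\le d_j$. The factor in (5) has expectation at most
$$\exp\big(\mu_j/3-d_j^2/9\big)\le\exp\big(\mu_j/3-(\mu_j/3)^2\big)\le1+\mu_j/3.$$
The last step uses $e^{x-x^2}\le1+x$ for $x\ge-1/2$. By (4), $\sum_jw_j\mu_j=0$, so the total weight is a supermartingale. By Jensen's inequality, each final weight satisfies $\mathbb E\log w_j\le\log J$.

Now let $e_j=N(y_j-h)$. By (4), $\mu_j\ge d_j^2-d_je_j$. The expected increment of $\log w_j$ is therefore
$$\tfrac13\mu_j-\tfrac16d_j^2\ \ge\ \tfrac16d_j^2-\tfrac13d_je_j\ \ge\ \tfrac1{12}d_j^2-\tfrac13e_j^2.$$
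Summing over rounds gives $\mathbb E\sum_td_{t,j}^2\le12\log J+4\,\mathbb E\sum_te_{t,j}^2$. The lemma follows from $N(\hat y-h)^2\le2d_j^2+2e_j^2$. ∎

### Proof of Theorem 2

Fix a round, and condition on the past and on $(x_t,p_t)$. The functions
$$s_a(\lambda)=\mathcal S_\lambda(\hat y_t(a)),\qquad\delta_a(\lambda)=\mathcal S_\lambda(h(x_t,a))-s_a(\lambda)$$
are then fixed, and $|\delta_a|\le1$. The list of preferences is i.i.d. from $p_t$, and $j_t$ is uniform and independent of the list. Write $\hat{\mathbb E}$ for the average over the list.

The maximizer of (6) has $\bar\pi(a)>0$ for all $a$. Put $b_a=1/(\gamma\bar\pi(a))$, so that $\hat{\mathbb E}\sum_a\pi(a)b_a=K/\gamma$. First-order optimality gives
$$\hat{\mathbb E}\max_a(s_a+b_a)\le\hat{\mathbb E}\sum_a\pi(a)s_a+K/\gamma.$$
For each preference in the list,
$$\max_a(s_a+\delta_a)\le\max_a(s_a+b_a)+\sum_a(\delta_a-b_a)_+,$$
$$\sum_a\pi(a)(s_a+\delta_a)\ge\sum_a\pi(a)(s_a-b_a)-\sum_a(-\delta_a-b_a)_+.$$
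Given the list, the expected regret of the round is thus at most
$$2K/\gamma+\sum_a\hat{\mathbb E}(|\delta_a|-b_a)_+.\tag{7}$$

The thresholds $b_a$ depend on the list, so we need a bound that is uniform in $b$. Let $\hat p$ be the empirical distribution of the list, and put
$$W_a=\int_0^1\big|\hat p(|\delta_a|>s)-p_t(|\delta_a|>s)\big|\,ds.$$
Each empirical probability has variance at most $1/(4n)$, so $\mathbb EW_a\le1/(2\sqrt n)$. By (1) and Lemma 1, simultaneously for all $b>0$,
$$\hat{\mathbb E}(|\delta_a|-b)_+\le\mathbb E_{p_t}(|\delta_a|-b)_++W_a\le\frac{N(\hat y_t(a)-h(x_t,a))^2}{4b}+W_a.$$
Substitute this into (7). The expectation of $\bar\pi(a)$ over the list is the probability that $a_t=a$. Summing over rounds gives
$$\mathcal R_T\le\frac{2KT}\gamma+\frac\gamma4\,\mathbb E\sum_tN\big(\hat y_t(a_t)-h(x_t,a_t)\big)^2+\frac{KT}{2\sqrt n}.$$
By Lemma 2, the expectation is at most $Q$. The choices of $\gamma$ and $n$ give the stated bound. The last assertion follows from $N\le\|\cdot\|_\nu$. ∎

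### Proof of Theorem 1, Part 2

For each $\phi$ and $i$, run (3)–(5) in dimension one on the rewards $r_t^i$, with $N=|\cdot|$ and experts $\mathcal F_\phi^i$. These $m$ scalar predictions form $y_{t,\phi}$. For $\phi^*$, Lemma 2 bounds the error of each coordinate by $24D_1$. Apply Theorem 2 with an optimal dominating vector and $\mathcal E=24\bar\kappa D_1+1$, and use $\sqrt{480}+\frac12<23$. ∎

## Appendix C: Lower Bound

We first build a hard problem in which only one block of objectives is unknown. We then pack many such problems into one model.

**Lemma 3.** *Let Assumption 2 hold and $\iota(A)>0$. There is a constant $C_A\ge1600$, depending only on $A,\mathcal S,\mathcal P$, with the following property. Let $k,M\ge1$ be integers, $H=\log(1+M/4)$, and $n\ge C_AkH$. There are $1+kM$ environments with $2k+1$ arms and $n$ rounds such that:*

- *they share one context rule and one $p\in\mathcal P$;*
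- *their mean rewards agree on all objectives outside $A$;*
- *under a suitable prior, every learner has expected regret at least $\frac{\alpha}{1280}\sqrt{\iota(A)kHn}$.*

*Proof.* **Step 1: choice of scale.** By (1), choose $p,u_0,\epsilon_0,b$ such that $G=\mathbb E_p(X_{u_0,\epsilon_0,A}-b)_+$ satisfies
$$8bG\ge\iota(A).\tag{8}$$
Necessarily $b<1$. By continuity, we may take the segment from $u_0$ to $u_0+\epsilon_0\mathbf 1_A$ to lie in $[\eta,1-\eta]^m$ for some $0<\eta\le\min\{\epsilon_0,1/5\}$. Set
$$C_A=\frac{1600}{\iota(A)\eta^2},\qquad\epsilon_*^2=\frac{50\,bkH}{nG}.$$
By (8), $b/G\le8/\iota(A)$, so $2\epsilon_*\le\eta$.

Divide the segment into equal pieces of step $\epsilon\in[\epsilon_*,2\epsilon_*]$. The quotient $X_{u_0,\epsilon_0,A}$ is the average of the quotients of the pieces. By convexity, some piece has a quotient $X=X_{u,\epsilon,A}$ with $\mathbb E_p(X-b)_+\ge G$.

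By (1) and (8), $\mathbb E_p(X-4b)_+\le\iota(A)/(16b)\le G/2$. Hence
$$V=\min\{(X-b)_+,\,3b\}\quad\text{satisfies}\quad\mathbb E_pV\ge G/2.$$
Put $n_0=\lfloor H/(4\epsilon^2)\rfloor$. Since $4\epsilon^2\le4/25<H$,
$$n_0\ge H/(8\epsilon^2),\qquad nG\ge200\,bkn_0.\tag{9}$$

**Step 2: a code.** For $c\in\{\pm1\}^{n_0}$, let $Q_c$ be the law of independent signs with means $2\epsilon c_s$. Let $Q_0$ be uniform. For words $c_1,\dots,c_M$ and $\bar Q=\frac1M\sum_jQ_{c_j}$,
$$1+\chi^2(\bar Q\,\|\,Q_0)=\frac1{M^2}\sum_{j,j'}\prod_s\big(1+4\epsilon^2c_{j,s}c_{j',s}\big).$$
For independent uniform words, the expected divergence is $((1+4\epsilon^2)^{n_0}-1)/M\le1/4$. Fix words whose divergence is at most $1/4$. Then $\mathrm{TV}(\bar Q,Q_0)\le\frac12\sqrt{\chi^2}\le1/4$.

Extend all words by $+1$ beyond position $n_0$. If $M=1$, every word works, and we take the all-ones word.

**Step 3: the environments.** A safe arm always returns $u+b\epsilon\mathbf 1$. The other arms form pairs $(\ell,\pm)$ for $\ell\in[k]$. The $s$-th pull of pair $\ell$, made through arm $(\ell,\pm)$, returns
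$$u\pm\tfrac12Y_{\ell,s}\mathbf 1_A,$$
where the $Y_{\ell,s}$ are independent signs.

In the null environment, all signs have mean zero. In environment $(\ell,j)$, the signs of pair $\ell$ have means $\mathbb EY_{\ell,s}=2\epsilon c_{j,s}$, and the others have mean zero.

The context records how often each pair has been pulled. The mean reward is therefore a function of the context and the arm. It lies in the cube, and the noise is 1-sub-Gaussian. For $M=1$ the counts are unnecessary.

**Step 4: the regret.** Let $\tau_\ell$ be the total number of pulls of pair $\ell$. Let $\mathbb P_0$ be the null law, and let $\mathbb P_\ell$ be the average over $j$ of the laws of $(\ell,j)$.

The event $\{\tau_\ell\le n_0\}$ is determined by $Y_{\ell,1},\dots,Y_{\ell,n_0}$, the signs of the other pairs, the preferences, and the learner's randomness. Step 2 therefore gives
$$\mathbb P_0(\tau_\ell>n_0)+\mathbb P_\ell(\tau_\ell\le n_0)\ge3/4.\tag{10}$$

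Under the null, each pull of a paired arm costs at least $\alpha b\epsilon$. The expected regret is at least
$$\alpha b\epsilon n_0\sum_\ell\mathbb P_0(\tau_\ell>n_0).$$

Under $\mathbb P_\ell$, one arm of pair $\ell$ has mean $u+\epsilon\mathbf 1_A$ in every round. Each arm outside that pair has value at most $\mathcal S_\lambda(u)+b\epsilon$. The regret is thus at least $\epsilon\big(\sum_tV(\lambda_t)-3b\tau_\ell\big)$.

Since $\mathrm{Var}(V)\le3b\,\mathbb EV$, Chebyshev's inequality and (9) give
$$\mathbb P\Big(\sum_tV(\lambda_t)<nG/4\Big)\le\frac{24b}{nG}<\frac18.$$
Outside this event, $\tau_\ell\le n_0$ forces regret at least $47b\epsilon kn_0$. Regret is nonnegative, so its expectation under $\mathbb P_\ell$ is at least $\alpha b\epsilon kn_0\big(\mathbb P_\ell(\tau_\ell\le n_0)-\frac18\big)$.

Give the null prior mass $1/2$ and spread the rest uniformly. By (10), (9) and (8), the Bayes regret is at least
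$$\frac{\alpha b\epsilon kn_0}4\ge\frac{\alpha bkH}{64\epsilon_*}=\frac\alpha{64}\sqrt{\frac{bGkHn}{50}}\ge\frac\alpha{1280}\sqrt{\iota(A)kHn}.\qquad∎$$

**Lemma 4.** *For each integer $L\ge\log_2(2m)$, there is a list of blocks in which every objective occurs at most $L$ times and whose total influence lies in $[\kappa L/(4e),\ \kappa L]$.*

*Proof.* The dual of (2) provides $\omega_A\ge0$ with $\sum_{A\ni i}\omega_A\le1$ for all $i$ and $\sum_A\omega_A\iota(A)=\kappa$. Independently for each nonempty $A$, take $n_A\sim\mathrm{Poisson}(L\omega_A/(2e))$ copies of $A$.

The number of copies containing $i$ is Poisson with mean at most $L/(2e)$. It is at least $L$ with probability at most $(L/2e)^L/L!\le2^{-L}$.

Delete every block containing an objective that occurs more than $L$ times. By the Poisson identity $\mathbb E[n_Af(n_A)]=\mathbb En_A\cdot\mathbb Ef(n_A+1)$, the expected number of surviving copies of $A$ is at least $(1-m2^{-L})\,\mathbb En_A\ge\frac12\mathbb En_A$. Some outcome therefore has total influence at least $\kappa L/(4e)$.

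The upper bound follows by summing the constraints of (2) over the list. ∎

### Proof of Theorem 1, Part 3

Take $k=\lfloor(K-1)/2\rfloor\ge K/4$ and $M=K$. Then $1+kM\le K^2$ and $\frac12\log K\le H\le\log K$. A leftover arm, if there is one, duplicates the safe arm.

Put $L_0=\lfloor D_0/(2\log K)\rfloor$ and $L_1=\lfloor D_1/(2\log K)\rfloor$. Form a list $A_1,A_2,\dots$ from $L_0$ copies of $[m]$, followed by the blocks of positive influence from Lemma 4 with $L=L_1$. Its total influence $I$ satisfies
$$\alpha^2L_0+\kappa L_1/(4e)\le I\le L_0+\kappa L_1.\tag{11}$$

Divide time into segments of lengths $n_j=\lfloor T\iota(A_j)/I\rfloor$. Leftover rounds have constant rewards. Set $C_{\mathcal S}=\max_{A:\,\iota(A)>0}C_A/\iota(A)$. Since $kHI\le K(D_0+\kappa D_1)/4$, the hypothesis on $T$ gives
$$n_j\ge T\iota(A_j)/(2I)\ge C_{A_j}kH.$$
In segment $j$, use an environment from Lemma 3 for the block $A_j$, and include $j$ in the context.

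The trunk records the environments of the first $L_0$ segments. Given the trunk, objective $i$ depends only on the environments of the at most $L_1$ later segments with $i\in A_j$. The model therefore has size at most $(D_0,D_1)$.

Draw the environments of the segments independently from their priors. The history before a segment is independent of that segment's environment, so it acts as internal randomness of the learner. Summing Lemma 3 over the segments, the Bayes regret is at least
$$\frac\alpha{1280}\sum_j\sqrt{\iota(A_j)kHn_j}\ \ge\ \frac\alpha{1280}\sqrt{kHTI/2}.\tag{12}$$
Finally, $\kappa L_1\ge\alpha^2$, so (11) implies
$$I\ge c'\big(\alpha^2(L_0+1)+\kappa L_1\big)\ge c''\alpha^2(D_0+\kappa D_1)/\log K$$
for universal $c',c''>0$. Substituting into (12) completes the proof. ∎

For $\mathcal S(u)=\min_iu_i$, every nonempty block has influence 1 and admits $\eta=1/5$. In this case $C_{\mathcal S}$ is an absolute constant.

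## Appendix D: Neural Networks

### Proof of Theorem 3

**Upper bound.** Use a grid with $\lceil B\Gamma\sqrt T\rceil$ points per parameter, and clip outputs to $[0,1]$. Rounding the true parameters to the grid changes each output by at most $T^{-1/2}$.

Build the predictors as in the proof of Theorem 1, Part 2. For the rounded true trunk, Lemma 2 bounds the error of each coordinate by $24P_1\log(1+B\Gamma\sqrt T)+10$. Now apply Theorem 2.

**Lower bound.** Repeat the proof of Theorem 1, Part 3 with $M=1$, $L_0=\lfloor P_0/8\rfloor$ and $L_1=\lfloor P_1/8\rfloor$. Now $H=\log(5/4)$, the context is just the segment index, and (12) gives the claimed bound. It remains to realize the mean rewards by a network.

Give each arm in each segment the input $(v,s)$. Here $v\in[0,1]^m$ is its mean in the null environment, and $s\le KT$ is an integer label. Safe arms and arms in leftover rounds have label 0. All other labels are positive and distinct, and the arms $(\ell,+)$ and $(\ell,-)$ of a segment have consecutive labels $q$ and $q+1$. Let
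$$f^i(v,s)=v_i+F_\phi(s)+F_{\psi_i}(s),$$
where each $F$ is a sum of units $c\,\sigma(s-\theta)$ with parameters $(c,\theta)$, and $\sigma$ is the ReLU.

The function
$$\epsilon\big[\sigma(s-q+1)-3\sigma(s-q)+3\sigma(s-q-1)-\sigma(s-q-2)\big]$$
equals $\epsilon$ at $q$, equals $-\epsilon$ at $q+1$, and vanishes at all other integers. It uses eight parameters and represents one non-null segment.

Place this function in the trunk for each non-null segment among the first $L_0$. For a later non-null segment $j$, place it in the heads $i\in A_j$. This uses at most $P_0$ shared parameters and $P_1$ parameters per head. One may take $B=KT+2$ and $\Gamma=3B(P_0+P_1)$. ∎

### Proof of Theorem 4

Take $\nu=\mathbf 1$, for which $N=\|\cdot\|_\infty$, and grid the trunk as above. For each grid point, run ridge regression for each objective and clip the predictions to $[0,1]$.

Consider the rounded true trunk. Let $g_t$ be its feature at the pulled arm, and put $U_t=\mathbf I+\sum_{s<t}g_sg_s^\top$. Then $r_s^i=\langle\psi_i,g_s\rangle+\zeta_s^i+\xi_s^i$ with $|\zeta^i_s|\le T^{-1/2}$. The ridge estimate satisfies
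$$\hat\psi_{t,i}-\psi_i=U_t^{-1}\Big(\sum_{s<t}g_s\xi_s^i+\sum_{s<t}g_s\zeta_s^i-\psi_i\Big).$$
The last two terms in parentheses each have $U_t^{-1}$-norm at most 1.

Theorem 1 of Abbasi-Yadkori *et al.* [2011] states that, with probability at least $1-\delta$,
$$\Big\|\sum_{s<t}g_s\xi_s^i\Big\|^2_{U_t^{-1}}\le\log\det U_t+2\log(1/\delta)\quad\text{for all }t.$$
Take $\delta=1/(mT)$ and $\beta^2=d\log(1+T)+2\log(mT)$. With probability at least $1-1/T$, every objective has prediction error at most $(\beta+2)\|g_t\|_{U_t^{-1}}+T^{-1/2}$ in every round $t$.

By Lemma 11 of the same paper, $\sum_t\|g_t\|^2_{U_t^{-1}}\le2d\log(1+T)$. Theorem 2 therefore applies with $\mathcal E=4(\beta+2)^2d\log(1+T)+3$. ∎

## Appendix E: Proof of Theorem 5

We use two observations.

**(a)** If $\iota(A)\ge\theta$ for all blocks of size $s$, then $\kappa\ge\theta m/s$. This follows by averaging those constraints in (2).

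**(b)** Let $\mathcal P=\{p\}$, and suppose that at each interior $u$ the function $\mathcal S_\lambda$ is differentiable for almost every $\lambda$. Then $\nu_i=\sup_u\mathbb E_p\,\partial_i\mathcal S_\lambda(u)$ is dominating.

To prove (b), note that the partial derivatives are nonnegative and sum to at most 1. For interior $u$ and $u+e$, Fubini's theorem and Cauchy–Schwarz give, for almost every $\lambda$,
$$\big(\mathcal S_\lambda(u+e)-\mathcal S_\lambda(u)\big)^2\le\int_0^1\sum_i\partial_i\mathcal S_\lambda(u+te)\,e_i^2\,dt.$$
Take expectations, and extend to the boundary by continuity.

Assumption 1 is immediate in all rows. The first five rows satisfy $\mathcal S_\lambda(u+c\mathbf 1)=\mathcal S_\lambda(u)+c$, so $\alpha=1$.

*Linear.* For one distribution, (b) gives $\bar\kappa\le\sum_i\mathbb E\lambda_i=1$, and $\iota([m])=1$. For adversarial preferences, every singleton has influence 1, so $\kappa=\bar\kappa=m$.

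*The $s$ worst objectives.* We have
$$|\mathcal S(u)-\mathcal S(v)|\le\max_{|A|=s}\frac1s\sum_{i\in A}|u_i-v_i|\le\|u-v\|_2/\sqrt s,$$
so $\bar\kappa\le m/s$. Taking $u=\mathbf 1-\mathbf 1_A$ shows that blocks of size $s$ have influence 1, and (a) gives equality. Equal-weight Chebyshev is the case $s=1$, up to an additive constant.

*Smooth Chebyshev.* Each partial derivative is at most $\min\{1,e^{1/\mu}/m\}$, so (b) gives the upper bound. For $|A|=s=\lceil me^{-1/\mu}\rceil$, the derivative at $\mathbf 1-\mathbf 1_A$ in direction $\mathbf 1_A$ is
$$\frac{se^{1/\mu}}{se^{1/\mu}+m-s}\ge\frac12.$$
By (a), $\kappa\ge m/(4s)\ge\frac18\min\{m,e^{1/\mu}\}$.

*Random Chebyshev.* Call $i$ *active* if it attains the maximum defining $\mathcal S_\lambda(u)$. An active index satisfies $\lambda_i(1+z)\ge z\|\lambda\|_\infty$, so its slope lies in $[\rho,1]$. This proves Assumption 2 with $\alpha=\rho$. It also shows that $\mathbb E_p\,\partial_i\mathcal S_\lambda(u)$ is at most the probability that $i$ is active.

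Let $Z_1,\dots,Z_m$ be independent standard exponentials. For uniform weights, $\lambda_i\propto Z_i$. Index $i$ can be active only if $Z_i\ge\rho\max_{j\ne i}Z_j$. At $u=\mathbf 1-\mathbf 1_{\{i\}}$, this condition is also sufficient. The maximum of $m-1$ standard exponentials is distributed as a sum of independent exponentials with rates $1,\dots,m-1$. The condition therefore has probability
$$q=\mathbb E\,e^{-\rho\max_{j\ne i}Z_j}=\prod_{j=1}^{m-1}(1+\rho/j)^{-1}\in\big[m^{-\rho}/e,\ m^{-\rho}\big],$$
where we used $(1+1/j)^\rho\le1+\rho/j\le e^{\rho/j}$.

Observation (b) gives $\bar\kappa\le mq$. Letting $\epsilon\to0$ at $u=\mathbf 1-\mathbf 1_{\{i\}}$ gives $\iota(\{i\})\ge\rho^2q$, so (a) gives $\kappa\ge\rho^2mq$. The stated range follows from $1-\rho=1/(1+z)$.

For reciprocal weights, $\lambda_i\propto1/Z_i$, and the active index minimizes $Z_i/(1+z-u_i)$. Index $i$ is active with probability
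$$\frac{1+z-u_i}{\sum_j(1+z-u_j)}\le\frac1{\rho m}.$$
Hence $\rho^2\le\kappa\le\bar\kappa\le1/\rho$. ∎
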